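\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arccosh}{arccosh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Worst-case gaps of moment relaxations for DRO]
{Worst-Case Gaps of Moment Relaxations for Distributionally Robust
Optimization with Nonconvex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nie and Zhong showed that a moment relaxation solves SOS-convex
distributionally robust optimization (DRO) with moment ambiguity sets.
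We allow the objective to be any polynomial of degree at most $r$, with
$r\ge2$. The decision set remains convex, with an archimedean description,
and the expected constraints remain concave polynomials of fixed degree.
Their relaxation then has unbounded relative gap at every order.
We strengthen it by multiplying the constraint of every distribution by all
sums of squares of degree $2\tau$, and we let the order of the moment matrix
tend to infinity. Let $D\ge3$ be the number of moments, and let $\tau$ exceed
a constant that depends on the degrees. The worst-case relative gap is
$\Theta((D/\tau)^{r/2})$ for $\tau\le D$. For $\tau\ge D$ it is $(D/\tau)^2$,
up to a factor $O(\log^2(2\tau/D))$. The upper bound is explicit, does not
depend on the number of decision variables, and needs no Slater condition.
We also construct instances with interval bounds on the moments for which a
bounded gap requires $\tau+\log(L+1)=\Omega(D)$, even if the constraints of
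$L$ distributions are imposed exactly.
\end{abstract}

\maketitle

\section{Introduction}

Distributionally robust optimization (DRO) looks for a decision
$x\in\re^n$ that is acceptable under every plausible law of a random vector
$\xi\in\re^p$. We consider the problem
\begin{equation}\label{eq:dro}
\left\{\begin{array}{cl}
\min\limits_{x\in X} & f(x)\\
\st & h_\mu(x)\coloneqq\E_\mu[h(x,\xi)]\ge0\quad\text{for all }\mu\in\mc{M}.
\end{array}\right.
\end{equation}
Here $X=\{x:c_1(x)\ge0,\ldots,c_\ell(x)\ge0\}$, the functions $f,h,c_i$ are
polynomials, and $h$ has degree at most $d$ in $\xi$. Let $[\xi]_d$ be the
vector of monomials in $\xi$ of degree at most $d$. Its length
\[
D\coloneqq\binom{p+d}{d}
\]
is the \emph{number of moments}. For given sets $S\subseteq\re^p$ and
$Y\subseteq\re^D$, the ambiguity set is
\[
\mc{M}=\{\mu:\supp\mu\subseteq S,\ \E_\mu([\xi]_d)\in Y\}.
\]

Nie and Zhong \cite{NZ} relax \eqref{eq:dro} by replacing the monomials of $x$
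with moment variables. Under a condition on a dual cone, they prove that the
relaxation is tight if $f$, all $-c_i$ and all $-h_\mu$ are SOS-convex
\cite[Theorem~3.4]{NZ}. For nonconvex problems they offer a rank-one test and
a heuristic, which solves the deterministic problem for one worst-case
distribution \cite[Sections~4.2--4.3]{NZ}. Neither comes with an error bound.
We ask how far this approach can be pushed when the constraints stay convex
but the objective does not.

A survey of DRO is given in \cite{KSW}. Moment relaxations for robust
constraints that are linear in $x$ are developed in \cite{NYZZ}, and recent
extensions appear in \cite{YYZ,ZZ}. Adding worst-case scenarios one at a time
goes back at least to \cite{BF}. For homogeneous quadratic problems with
finitely many constraints, the gap of the semidefinite relaxation is bounded
in terms of the number of constraints in \cite{NRT,HLNZ}. Problem
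\eqref{eq:dro} has infinitely many constraints, which span a space of
dimension at most $D$. Rates with explicit dependence on the number of
variables are known on the sphere \cite{DW,FF}. Degree bounds on fixed sets
and rates for generalized moment problems are discussed in \cite{TB,STL}.
We know of no earlier bound, for general concave constraints, that depends
only on the degrees and on $D$.

\subsection*{Contributions}

Let $F$ be the feasible set of \eqref{eq:dro}. Fix integers $r\ge2$ and
$s\ge1$. The following is assumed throughout.

\begin{assumption}\label{as:main}
The set $X$ is convex and the quadratic module of $(c_1,\ldots,c_\ell)$ is
archimedean. Every $h_\mu$ is concave, $F\neq\emptyset$, $\deg f\le r$ and
$\deg_xh\le s$.
\end{assumption}

Thus $F$ is compact and convex. Let $f_{min},f_{max}$ be the extreme values of
$f$ on $F$, and put $\Delta\coloneqq f_{max}-f_{min}$. For an integer
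$\tau\ge0$ and every sufficiently large order $t$, consider
\begin{equation}\label{eq:rel}
\left\{\begin{array}{rl}
f_{t,\tau}\coloneqq\inf\limits_w & \langle f,w\rangle\\
\st & \langle\sigma h_\mu,w\rangle\ge0\quad
      \text{for all }\sigma\in\Sigma[x]_{2\tau},\ \mu\in\mc{M},\\
 & L^{(t)}_{c_i}[w]\succeq0,\quad i=1,\ldots,\ell,\\
 & M_t[w]\succeq0,\quad w_0=1.
\end{array}\right.
\end{equation}
The notation is recalled in Section~\ref{sc:pre}. For $\tau=0$ this is the
relaxation of \cite{NZ}, taken at an arbitrary order. For $\tau\ge1$ it has a
localizing matrix for every distribution in $\mc{M}$.

Put $f_\tau\coloneqq\lim_{t\to\infty}f_{t,\tau}$. The limit removes the error
that would be present without the robust constraint. Since
$f_{t,\tau}\le f_\tau\le f_{min}$, a lower bound on $f_{min}-f_\tau$ holds at
every order $t$. The \emph{worst-case gap} is
\[
\Gamma(\tau)\coloneqq\sup\frac{f_{min}-f_\tau}{\Delta}.
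\]
The supremum is over all $n$ and all instances with the given $p,d,r,s$ and
with $\Delta>0$. Let $\tau_0\coloneqq s\lceil r/2\rceil$. Our results are as
follows, with constants that depend only on $r$ and $s$ unless stated
otherwise.

\begin{itemize}
\item For $\tau\ge\tau_0$ and $j=\lfloor\tau/s\rfloor$, we prove
(Theorem~\ref{thm:upper})
\[
\Gamma(\tau)\le\sinh^2\Big(\frac{r}{2j}\arccosh\sqrt{\tbinom{D+j}{j}}\,\Big).
\]
No Slater condition and no condition on $S$ or $Y$ is needed. In contrast,
$\Gamma(0)=\infty$.

\item For $D\ge3$ and $\tau_0\le\tau\le D$, this bound has the right order:
\[
\Gamma(\tau)=\Theta\big((D/\tau)^{r/2}\big).
\]
For larger $\tau$ it is sharp up to a factor $O(\log^2(2\tau/D))$. Hence any
fixed relative accuracy is reached in the worst case at $\tau=\Theta(D)$, with
constants that also depend on the accuracy (Theorem~\ref{thm:main}).

\item The obstruction persists under further strengthening. Allow products of
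up to $\tau+1$ constraints, and impose the constraints of any $L$ distributions
exactly. For $D\ge7$, one instance with interval bounds on the moments has gap
at least $C^{-1}(D/(\tau+1+\log(L+1)))^{r/2}-1$ for all $\tau$ and $L$
(Theorem~\ref{thm:box}). On this instance, repeating the heuristic of \cite{NZ}
requires $e^{\Omega(D)}$ distributions.

\item Suppose $0\in X$ and every $1-h_\mu$ is a convex form of even degree $s$.
For fixed $\tau\ge\tau_0$ and $D\to\infty$, the worst-case gap is then
$\Theta(D^{r/(2s)})$, with constants that also depend on $\tau$. A bounded gap
still requires $\tau=\Omega(D)$ (Theorem~\ref{thm:hom}).
\end{itemize}

Several ideas come from other work. Barvinok \cite{Bar} combined Chebyshev
polynomials with a dimension count to approximate convex bodies by polytopes.
Our count uses the Christoffel function, as in \cite{LP}. The function $\alpha$
in Section~\ref{sc:upper} is a version of the generalized Minkowski functional
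of approximation theory \cite{KS}. Reweighting by sums of squares is a known
rounding tool \cite{BKS}. The dependence on $\log L$ extends the classical fact
that a polytope close to a Euclidean ball has exponentially many facets
\cite{Ball}.

Section~\ref{sc:pre} collects the tools. The upper bound is proved in
Section~\ref{sc:upper} and the lower bounds in Section~\ref{sc:lower}.
Section~\ref{sc:hom} treats homogeneous constraints, and Section~\ref{sc:con}
discusses what remains open.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $|x|$ for the Euclidean norm and $|x|_1$ for the $\ell_1$ norm. For a
random variable $U$, put $\|U\|_m=(\E|U|^m)^{1/m}$. The letter $C$ denotes
positive constants that depend only on $r$ and $s$.

The cone $\Sigma[x]_{2\tau}$ consists of the sums of squares (SOS) of
polynomials of degree at most $\tau$. A polynomial is SOS-convex if its Hessian
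equals $P(x)P(x)^T$ for a matrix polynomial $P$. A vector $w$ indexed by the
monomials of degree at most $2t$ defines a linear functional
$q\mapsto\langle q,w\rangle$. The conditions $M_t[w]\succeq0$ and
$L^{(t)}_{c_i}[w]\succeq0$ say that it is nonnegative on all $\sigma$ and
$c_i\sigma$ of degree at most $2t$, where $\sigma$ is SOS. Sums of such
polynomials, in all degrees, form the quadratic module. It is archimedean if it
contains $R-|x|^2$ for some $R$.

We write $h(x,\xi)=h(x)^T[\xi]_d$ and $y_\mu=\E_\mu([\xi]_d)$. Then
$h(x)\in\re^D$ and $h_\mu(x)=y_\mu^Th(x)$.

\subsection{Admissible measures}

A probability measure $\nu$ on $X$ is \emph{$\tau$-admissible} if
\[
\int\sigma h_\mu\,{\tt d}\nu\ge0\quad\text{for all }
\sigma\in\Sigma[x]_{2\tau},\ \mu\in\mc{M}.
\]

\begin{lemma}\label{lm:limit}
The value $f_\tau$ is the minimum of $\int f\,{\tt d}\nu$ over all
$\tau$-admissible $\nu$.
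\end{lemma}
\begin{proof}
The moments of an admissible measure are feasible for \eqref{eq:rel}, so
$f_\tau\le\int f\,{\tt d}\nu$.

Conversely, for each monomial $x^\beta$ the archimedean quadratic module
contains $R_\beta\pm x^\beta$ for some number $R_\beta$. Hence
$|w_\beta|\le R_\beta$ on the feasible set of \eqref{eq:rel} for all large $t$.
Take $1/t$-optimal solutions and pass to a subsequence that converges
entrywise. The limit is nonnegative on the quadratic module. By Putinar's
theorem \cite{Put}, it is the moment sequence of a probability measure on $X$.
This measure is $\tau$-admissible and has objective value $f_\tau$.
\end{proof}

\subsection{Three classical facts}

Let $T_j$ be the Chebyshev polynomial of degree $j$, so that
$T_j(\cosh\theta)=\cosh(j\theta)$. If $P$ has degree at most $r$ and $|P|\le1$
on $[-1,1]$, then $|P(v)|\le T_r(v)$ for $v\ge1$ \cite{Riv}. Apply this to
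$f-(f_{min}+f_{max})/2$ along a line. For $b,b'\in F$ and $v\ge1$, we get
\begin{equation}\label{eq:cheb}
f\Big(\frac{b+b'}2+v\,\frac{b'-b}2\Big)\ge f_{min}-\Delta\,\frac{T_r(v)-1}{2}.
\end{equation}

Bonami's inequality says that $\|P\|_4\le3^{a/2}\|P\|_2$ for a polynomial $P$
of degree at most $a$ in independent uniform signs \cite[Chapter~9]{OD}. If
$\sigma$ is a sum of squares of such polynomials, the triangle inequality gives
\begin{equation}\label{eq:bonami}
\|\sigma\|_2\le3^{a}\,\E\sigma .
\end{equation}

Kashin's theorem \cite{Kas} provides an absolute constant $C_0$ with the
following property. Whenever $1\le n\le n'/2$, there is a matrix
$A\in\re^{n'\times n}$ with orthonormal columns such that
\begin{equation}\label{eq:kashin}
\sqrt{n'}\,|x|\le C_0|Ax|_1\quad\text{for all }x\in\re^n.
\end{equation}

\subsection{Prescribing the expected constraints}

\begin{lemma}\label{lm:real}
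Suppose $S$ has nonempty interior. Let $u_1,\ldots,u_{D-1}\in\re[x]$, and let
$E\subseteq[-1,1]^{D-1}$ be compact and convex. There are a polynomial
$h(x,\xi)$ and a scaled translate $Y\subseteq\{y_0=1\}$ of $E$ such that
\[
\{h_\mu:\mu\in\mc{M}\}=\Big\{1-\sum_{i=1}^{D-1}\eta_iu_i:\ \eta\in E\Big\}.
\]
\end{lemma}
\begin{proof}
Write $[\xi]_d=(1,\psi(\xi))$. No nonzero polynomial vanishes on $S$, so the
convex hull of $\psi(S)$ has interior points in $\re^{D-1}$. It therefore
contains a box $\bar y+\delta[-1,1]^{D-1}$ with $\delta>0$. Take
\[
Y=\{1\}\times(\bar y+\delta E),\qquad
h(x,\xi)=1-\frac1\delta\sum_iu_i(x)\big(\psi_i(\xi)-\bar y_i\big).
\]
Every point of $Y$ is the moment vector of a probability measure on $S$. This
gives the claim.
\end{proof}

For these sets $Y$, every polynomial of degree at most $d$ that is nonnegative
on $S$ lies in the dual cone $Y^*$. So the dual cone condition
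\cite[(3.5)]{NZ} holds, and the SOS approximation in $\xi$ used in
\cite[Algorithm~4.1]{NZ} causes no error.

\section{An upper bound for the gap}\label{sc:upper}

Fix a $\tau$-admissible measure $\nu$. Its support need not lie in $F$. We show
that each point of the support is reached by extending a segment in $F$, and
that the extension is short on average.

\subsection{Reweighted means}

Let $W\subseteq X\times\re^D$ be the closure of
\[
\Big\{\Big(\int x\,\sigma\,{\tt d}\nu,\ \int h(x)\,\sigma\,{\tt d}\nu\Big):\
\sigma\in\Sigma[x]_{2\tau},\ \int\sigma\,{\tt d}\nu=1\Big\}.
\]
It is nonempty, compact and convex. Jensen's inequality and admissibility give
\begin{equation}\label{eq:W}
h_\mu(b)\ge y_\mu^Tz\ge0\quad\text{for all }(b,z)\in W,\ \mu\in\mc{M}.
\end{equation}
In particular $b\in F$. Let $Z$ be the projection of $W$ to $\re^D$, and let
$\mc{A}$ be the set of affine functions $a$ on $\re^D$ with $|a|\le1$ on $Z$.
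Define
\[
\alpha(x)\coloneqq\sup_{a\in\mc{A}}|a(h(x))|.
\]
This function is lower semicontinuous. Since $1\in\mc{A}$, it takes values in
$[1,\infty]$.

\begin{lemma}\label{lm:growth}
Let $j\ge1$ and $js\le\tau$. Then $\alpha$ is finite on $\supp\nu$, and
\[
\int T_j(\alpha(x))^2\,{\tt d}\nu\le\binom{D+j}{j}.
\]
\end{lemma}
\begin{proof}
Fix $a\in\mc{A}$ and put $u(x)=a(h(x))$. If $\sigma\in\Sigma[x]_{2\tau}$ has
integral one, then $\int u\sigma\,{\tt d}\nu\in a(Z)\subseteq[-1,1]$. If its
integral is zero, then $\sigma$ vanishes on $\supp\nu$. Therefore
\[
\int(1\pm u)\sigma\,{\tt d}\nu\ge0\quad\text{for all }\sigma\in\Sigma[x]_{2\tau}.
\]
Let $U_{j-1}$ be the Chebyshev polynomial of the second kind. The identity
$1-T_j(u)^2=(1-u^2)U_{j-1}(u)^2$ can be written as
\[
1-T_j(u)^2=\frac{1-u}{2}\big((1+u)U_{j-1}(u)\big)^2
          +\frac{1+u}{2}\big((1-u)U_{j-1}(u)\big)^2 .
\]
Both squared polynomials have degree at most $js\le\tau$ in $x$. Hence
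\begin{equation}\label{eq:L2}
\int T_j(a(h(x)))^2\,{\tt d}\nu\le1\quad\text{for all }a\in\mc{A}.
\end{equation}

Let $V$ be the space of functions on $\supp\nu$ that are polynomials of degree
at most $j$ in the $D$ entries of $h(x)$. Then $\dim V\le\binom{D+j}{j}$. The
$L^2(\nu)$ inner product is definite on $V$, because its elements are
continuous. Choose an orthonormal basis $\{\phi_i\}$ and put
$\Phi=\sum_i\phi_i^2$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality,
\[
T_j(a(h(x)))^2\le\Phi(x)\quad\text{for all }a\in\mc{A},\ x\in\supp\nu .
\]
The function $T_j^2$ is even, and it increases to infinity on $[1,\infty)$.
Taking the supremum over $a$ shows that $\alpha(x)$ is finite and
$T_j(\alpha(x))^2\le\Phi(x)$. Finally, $\int\Phi\,{\tt d}\nu=\dim V$.
\end{proof}

The next lemma takes the place of a Slater condition. The point $b$ used to
restore feasibility is allowed to depend on $x$.

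\begin{lemma}\label{lm:segment}
If $x\in X$ and $\alpha(x)<\infty$, then there are $b,b'\in F$ such that
\[
x=\frac{b+b'}2+\alpha(x)\,\frac{b'-b}2 .
\]
\end{lemma}
\begin{proof}
Put $\lambda=(\alpha(x)-1)/2\ge0$. For $y\in\re^D$, write the interval $y^TZ$
as $[v-\omega,v+\omega]$. For every $\omega'>\omega$, the function
$z\mapsto(y^Tz-v)/\omega'$ belongs to $\mc{A}$. Letting $\omega'$ decrease to
$\omega$, we get
\[
y^Th(x)\le v+\alpha(x)\omega=(1+\lambda)(v+\omega)-\lambda(v-\omega).
\]
The right side is the support function of the compact convex set
$(1+\lambda)Z-\lambda Z$ at $y$. Hence $h(x)=(1+\lambda)z'-\lambda z$ for some
$z,z'\in Z$.

Choose $b$ with $(b,z)\in W$, and put $b'=(x+\lambda b)/(1+\lambda)\in X$.
Then $b\in F$. By concavity and \eqref{eq:W}, for every $\mu\in\mc{M}$,
\[
h_\mu(b')\ge\frac{h_\mu(x)+\lambda h_\mu(b)}{1+\lambda}
\ge\frac{y_\mu^T(h(x)+\lambda z)}{1+\lambda}=y_\mu^Tz'\ge0 .
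\]
So $b'\in F$. The relation $x=(1+\lambda)b'-\lambda b$ is the asserted identity.
\end{proof}

\subsection{The error bound}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as:main} holds and $\tau\ge\tau_0$. Put
$j=\lfloor\tau/s\rfloor$ and $N=\binom{D+j}{j}$. Then
\[
f_{min}-f_\tau\le\Delta\cdot\sinh^2\Big(\frac r{2j}\arccosh\sqrt N\Big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:limit}, we may choose $\nu$ with $\int f\,{\tt d}\nu=f_\tau$.
On $\supp\nu$, write $\alpha=\cosh\theta$ with $\theta\ge0$.
Lemma~\ref{lm:segment} and \eqref{eq:cheb} give
\begin{equation}\label{eq:err}
f_{min}-f_\tau\le\frac\Delta2\Big(\int\cosh(r\theta)\,{\tt d}\nu-1\Big).
\end{equation}
By Lemma~\ref{lm:growth},
\[
\int\cosh(2j\theta)\,{\tt d}\nu\le2N-1=\cosh\big(2\arccosh\sqrt N\big).
\]

Put $\gamma=r/(2j)$. Since $\tau\ge\tau_0$, we have $0<\gamma\le1$. The function
$v\mapsto\cosh(\gamma\arccosh v)$ is increasing and concave on $[1,\infty)$.
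Indeed, its derivative at $v=\cosh\varphi$ is
$\gamma\sinh(\gamma\varphi)/\sinh\varphi$. This is nonincreasing in $\varphi$,
because $\gamma\coth(\gamma\varphi)\le\coth\varphi$. Jensen's inequality now
yields
\[
\int\cosh(r\theta)\,{\tt d}\nu\le\cosh\Big(\frac rj\arccosh\sqrt N\Big).
\]
Substitute this in \eqref{eq:err} and use $\cosh(2v)-1=2\sinh^2v$.
\end{proof}

Some lower bound on $\tau$ is necessary.

\begin{example}\label{ex:infinite}
Suppose $r\ge2\tau+2$. For $R\ge1$, take
\[
X=\{x\in\re:x(R-x)\ge0\},\qquad f=-x^r,\qquad h_\mu=1-x.
\]
Then $f_{min}=-1$ and $\Delta=1$. Let $\nu_0$ be the uniform distribution on
$[0,1/2]$. By equivalence of norms, there is $B\ge1$, depending only on $\tau$,
such that $\sigma(R)\le BR^{2\tau}\int\sigma\,{\tt d}\nu_0$ for all
$\sigma\in\Sigma[x]_{2\tau}$. Put $\eta=1/(4BR^{2\tau+1})$ and
$\nu=(1-\eta)\nu_0+\eta\delta_R$, where $\delta_R$ is the Dirac measure at $R$.
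Then
\[
\int(1-x)\sigma\,{\tt d}\nu\ge\Big(\frac38-\frac14\Big)\int\sigma\,{\tt d}\nu_0\ge0 .
\]
So $f_\tau\le-\eta R^r\le-R/(4B)$, and $\Gamma(\tau)=\infty$. In particular,
the relaxation of \cite{NZ} has unbounded gap for quadratic objectives,
whatever the order $t$.
\end{example}

\section{Lower bounds for the gap}\label{sc:lower}

Example~\ref{ex:infinite} is solved by imposing the constraint of one
distribution exactly. We now construct instances that resist this remedy as
well.

\subsection{A stronger relaxation}

Let $L\ge0$ and $\mu_1,\ldots,\mu_L\in\mc{M}$. Define
$\hat f_\tau(\mu_1,\ldots,\mu_L)$, or briefly $\hat f_\tau$, as the infimum of
$\int f\,{\tt d}\nu$ over the probability measures $\nu$ with two properties.
\begin{itemize}
\item[(a)] The support of $\nu$ lies in
$\{x\in X:h_{\mu_1}(x)\ge0,\ldots,h_{\mu_L}(x)\ge0\}$.
\item[(b)] We have $\int\sigma g_1\cdots g_a\,{\tt d}\nu\ge0$ whenever
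$\sigma\in\Sigma[x]_{2\tau}$, $1\le a\le\tau+1$, and each factor $g_i$ belongs
to $\{c_1,\ldots,c_\ell\}\cup\{h_\mu:\mu\in\mc{M}\}$.
\end{itemize}
These measures are $\tau$-admissible, and they include the Dirac measures on
$F$. Hence $f_\tau\le\hat f_\tau\le f_{min}$. Moreover, $\hat f_\tau$ is at
least the minimum of $f$ over the set in (a). For $L=1$, that minimum is the
value computed by the heuristic of \cite[Section~4.3]{NZ}.

We will use the following observation. If $\Delta>0$, $|f|\le B$ on $F$ and
$\hat f_\tau\le-B'$, then
\begin{equation}\label{eq:ratio}
\frac{f_{min}-\hat f_\tau}{\Delta}\ge\frac12\Big(\frac{B'}{B}-1\Big).
\end{equation}
The lower bounds depend on $\tau$ and $L$ through the integer
\begin{equation}\label{eq:m}
m\coloneqq15(\tau+1)+\lceil\log(L+1)\rceil .
\end{equation}

\begin{lemma}\label{lm:hide}
Let $\chi$ be an $X$-valued random vector whose entries are polynomials of
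degree at most two in independent uniform signs. Suppose
\begin{equation}\label{eq:small}
\|1-g(\chi)\|_m\le\frac16\quad\text{for all }
g\in\{c_1,\ldots,c_\ell\}\cup\{h_\mu:\mu\in\mc{M}\}.
\end{equation}
Then, for any $\mu_1,\ldots,\mu_L\in\mc{M}$, there is an event $G$ with
$\Prob(G^c)\le3^{-15}$ such that the law of $\chi$ conditioned on $G$
satisfies {\rm(a)} and {\rm(b)}.
\end{lemma}
\begin{proof}
All polynomials below are evaluated at $\chi$. By Markov's inequality, each $g$
in \eqref{eq:small} satisfies $\Prob(g<1/2)\le3^{-m}$. Let $G$ be the event that
$h_{\mu_1},\ldots,h_{\mu_L}$ are all at least $1/2$. Then
$\Prob(G^c)\le L3^{-m}\le3^{-15}$, and (a) holds.

Let $\sigma,g_1,\ldots,g_a$ be as in (b), and put $\Pi=g_1\cdots g_a$. Let
$G'\subseteq G$ be the event on which, in addition, all $g_i\ge1/2$. Its
complement has probability
\[
\pi\le(L+\tau+1)3^{-m}\le(L+1)3^{\tau-m}\le3^{-14(\tau+1)}\le36^{-4(\tau+1)} .
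\]
In the signs, $\sigma$ is a sum of squares of polynomials of degree at most
$2\tau$. So $\|\sigma\|_2\le9^\tau\E\sigma$ by \eqref{eq:bonami}. Since
$4a\le m$, H\"older's inequality gives
$\|\Pi\|_4\le\prod_i\|g_i\|_{4a}\le2^a$. On $G'$ we have $\Pi\ge2^{-a}$.
Therefore
\begin{align*}
\E[\sigma\Pi\mathbf{1}_G]
&\ge2^{-a}\E\sigma-2^{-a}\E[\sigma\mathbf{1}_{(G')^c}]
   -\E[\sigma|\Pi|\mathbf{1}_{(G')^c}]\\
&\ge\big(2^{-a}-2^{-a}9^\tau\pi^{1/2}-2^a9^\tau\pi^{1/4}\big)\E\sigma\\
&\ge2^{-a}\big(1-2^{2a+1}9^\tau\,36^{-\tau-1}\big)\E\sigma .
\end{align*}
The last expression is nonnegative, because $2^{2a+1}9^\tau\le8\cdot36^\tau$.
\end{proof}

Next we need a random vector on which every linear form is small but some form
of degree $r$ is large. Independent signs suffice for even $r$. They fail for
odd $r$, since every form of odd degree then has mean zero.

\begin{lemma}\label{lm:vector}
For every $k\ge1$, there are a form $\varphi$ of degree $r$ on $\re^{3k}$ and a
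random vector $\zeta\in\re^{3k}$, of degree at most two in independent uniform
signs, with the following properties.
\begin{itemize}
\item[(i)] $|\varphi(x)|\le|x|^r$ for all $x$, and $|\zeta|^2\le3k$.
\item[(ii)] $\E\exp(y^T\zeta)\le\exp(|y|^2)$ for all $y$. Consequently,
$\|y^T\zeta\|_m\le\sqrt m\,|y|$ for $m\ge15$.
\item[(iii)] $\E[\varphi(\zeta)\mid G]\ge k^{r/2}/200$ whenever
$\Prob(G^c)\le3^{-15}$.
\end{itemize}
\end{lemma}
\begin{proof}
We start with a standard net argument. Consider a trilinear form on $(\re^k)^3$
whose $k^3$ coefficients are independent uniform signs. By Hoeffding's
inequality, its absolute value at three fixed unit vectors exceeds $5\sqrt k$
with probability at most $2e^{-25k/2}$. The unit sphere has a $1/6$-net of size
at most $13^k$. The norm of the form is at most twice its largest absolute
value on triples from the net. Since $2\cdot13^{3k}e^{-25k/2}<1$, some choice of
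signs has norm at most $10\sqrt k$. Dividing by $10\sqrt k$, we obtain a fixed
trilinear form $\Lambda$ with
\[
|\Lambda(x^1,x^2,x^3)|\le|x^1||x^2||x^3|,\qquad
\sum_{i_1,i_2,i_3}\Lambda_{i_1i_2i_3}^2=\frac{k^2}{100}.
\]

Let $u,v$ be independent and uniform on $\{\pm1\}^k$. For $x=(x^1,x^2,x^3)$,
define
\[
\zeta=\Big(u,\ v,\ \frac{\Lambda(u,v,\cdot)}{\sqrt k}\Big),\qquad
\varphi(x)=\begin{cases}|x^1|^r,&r\text{ even},\\
|x^1|^{r-3}\Lambda(x^1,x^2,x^3),&r\text{ odd}.\end{cases}
\]
Then (i) is immediate.

For (ii), let $y=(y^1,y^2,y^3)$ and condition on $v$. The coefficient vector of
$u$ in $y^T\zeta$ is $y^1+\Lambda(\cdot,v,y^3)/\sqrt k$. Its norm is at most
$|y^1|+|y^3|$. Averaging over $u$ and then over $v$ gives
\[
\E\exp(y^T\zeta)\le\exp\Big(\frac{(|y^1|+|y^3|)^2+|y^2|^2}{2}\Big)\le\exp(|y|^2).
\]
Now use $|z|^m\le(m/(e\lambda))^m(e^{\lambda z}+e^{-\lambda z})$ with
$\lambda=\sqrt{m/2}$. For $|y|=1$ and $m\ge15$, it yields
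$\|y^T\zeta\|_m\le2^{1/m}\sqrt{2m/e}\le\sqrt m$.

For (iii), note that $\varphi(\zeta)$ equals $k^{r/2}$ for even $r$, and equals
$k^{r/2-2}|\Lambda(u,v,\cdot)|^2$ for odd $r$. In both cases it is a sum of
squares of polynomials of degree at most two in the signs, and its mean is at
least $k^{r/2}/100$. By \eqref{eq:bonami},
\[
\E[\varphi(\zeta)\mathbf{1}_{G^c}]\le9\cdot3^{-15/2}\,\E\varphi(\zeta)
\le\tfrac12\E\varphi(\zeta).
\]
Hence
$\E[\varphi(\zeta)\mid G]\ge\E[\varphi(\zeta)\mathbf{1}_G]\ge k^{r/2}/200$.
\end{proof}

\subsection{Interval bounds on the moments}

The portfolio models in \cite[Section~5]{NZ} describe $Y$ by a lower and an
upper bound for each moment. Such sets already produce the lower bound.

\begin{theorem}\label{thm:box}
Suppose $S$ has nonempty interior and $D\ge7$. There is an instance of
\eqref{eq:dro} in which $Y$ is a box in $\{y_0=1\}$, $X$ is a Euclidean ball,
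$h$ is affine in $x$ and $f$ is a form of degree $r$, with the following
property. For all $\tau,L\ge0$ and all $\mu_1,\ldots,\mu_L\in\mc{M}$,
\[
\frac{f_{min}-\hat f_\tau(\mu_1,\ldots,\mu_L)}{\Delta}\ \ge\
\frac1C\Big(\frac{D}{\tau+1+\log(L+1)}\Big)^{r/2}-1 .
\]
\end{theorem}
\begin{proof}
Put $k=\lfloor(D-1)/6\rfloor\ge D/12$ and $n=3k$. Take $A$ from
\eqref{eq:kashin} with $n'=D-1$, and take $\varphi,\zeta$ from
Lemma~\ref{lm:vector}. Let $f=-\varphi$, and let $X$ be given by
$c_1=1-|x|^2/k\ge0$. By Lemma~\ref{lm:real}, there are $h$ and a box $Y$ for
which the expected constraints are exactly
\[
1-\frac{\eta^TAx}{\sqrt{D-1}}\ge0,\qquad\eta\in[-1,1]^{D-1}.
\]
Thus $F=\{x\in X:|Ax|_1\le\sqrt{D-1}\}$. This set contains the unit ball, so
$\Delta>0$. By \eqref{eq:kashin} it lies in the ball of radius $C_0$, so
$|f|\le C_0^r$ on $F$.

Given $\tau$ and $L$, let $m$ be as in \eqref{eq:m} and put
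$\chi=\zeta/(6\sqrt m)$. Then $0\le1-c_1(\chi)\le1/12$. Each vector
$A^T\eta/\sqrt{D-1}$ has norm at most one. So Lemma~\ref{lm:vector}(ii) gives
\eqref{eq:small}. By Lemmas~\ref{lm:hide} and \ref{lm:vector}(iii),
\[
\hat f_\tau(\mu_1,\ldots,\mu_L)\le-\frac1{200}\Big(\frac{k}{36m}\Big)^{r/2}.
\]
The conclusion follows from \eqref{eq:ratio}.
\end{proof}

\begin{example}
Let $d=2$ and $S=[0,1]^p$, so that $Y$ gives intervals for the first and second
moments of $p$ returns. For $r=2$, the instance of Theorem~\ref{thm:box} has gap
at least
\[
\frac{p^2}{C(\tau+1+\log(L+1))}-1 .
\]
Suppose we repeat the heuristic of \cite{NZ}, keeping all distributions found
so far and solving each deterministic problem globally. For large $p$ and
$L\le e^{p^2/C}$, the optimal value of that problem is below $f_{min}$. All its
minimizers are then infeasible for \eqref{eq:dro}, however the distributions
are selected.
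\end{example}

\subsection{Multipliers of high degree}

For $\tau$ comparable to $D$ or larger, we use the uniform measure on a sphere.
In fixed dimension, the rate $\tau^{-2}$ for SOS densities on the sphere is due
to de Klerk and Laurent \cite{dKL}. To track the dimension we use a known
uncertainty inequality on the sphere (see \cite{GG}), whose short proof is
included.

\begin{prop}\label{pr:sphere}
For $D\ge3$ and $\tau\ge1$,
\[
\Gamma(\tau)\ge\frac{(D-2)^2}{4\tau(\tau+D-3)}\ge\frac1{72}\min\{1,D/\tau\}^2 .
\]
\end{prop}
\begin{proof}
Put $n=D-1$ and $\rho^2=1+(n-1)^2/(4\tau(\tau+n-2))$. Let $X\subseteq\re^n$ be
the ball of radius $\rho$, and let $f=-|x|^2$. By Lemma~\ref{lm:real}, we may
take the expected constraints to be $1-\eta^Tx\ge0$ for $|\eta|\le1$. Then $F$
is the unit ball, $f_{min}=-1$ and $\Delta=1$.

In this paragraph, integrals and gradients are taken on the unit sphere. Let
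$P$ have degree at most $\tau$ with $\int P^2=1$, and put $v=\int x_1P^2$. The
function $x_1$ is a spherical harmonic with eigenvalue $n-1$, and
$|\nabla x_1|^2=1-x_1^2$. Expanding $P$ in spherical harmonics gives
$\int|\nabla P|^2\le\tau(\tau+n-2)$. Also $\int x_1^2P^2\ge v^2$. Integration
by parts and the Cauchy--Schwarz inequality give
\[
(n-1)|v|=2\Big|\int P\,\nabla x_1\cdot\nabla P\Big|
\le2\sqrt{1-v^2}\,\sqrt{\tau(\tau+n-2)} .
\]
This is equivalent to $|v|\le1/\rho$.

By rotation invariance, the uniform measure on the sphere of radius $\rho$ is
therefore $\tau$-admissible. Hence $f_\tau\le-\rho^2$, which is the first
inequality. The second follows from $D-2\ge D/3$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $D\ge3$ and $\tau\ge\tau_0$. Over the instances satisfying
Assumption~\ref{as:main}, the worst-case gap obeys
\begin{align*}
C^{-1}(D/\tau)^{r/2}&\le\Gamma(\tau)\le C\,(D/\tau)^{r/2}&&\text{if }\tau\le D,\\
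C^{-1}(D/\tau)^{2}&\le\Gamma(\tau)\le C\,(D/\tau)^2\log^2(2\tau/D)&&\text{if }\tau\ge D.
\end{align*}
For each fixed $\epsilon>0$, the least $\tau$ with $\Gamma(\tau)\le\epsilon$ is
$\Theta(D)$, with constants depending on $r,s,\epsilon$.
\end{theorem}
\begin{proof}
Let $j$ and $N$ be as in Theorem~\ref{thm:upper}, so that
$\tau/(2s)\le j\le\tau$. We use $\arccosh\sqrt N\le\frac12\log(4N)$.

If $j\le D$, then $N\le(2eD/j)^j$. Since $\sinh^2v\le e^{2v}/4$ for $v\ge0$,
\begin{equation}\label{eq:lowdeg}
\Gamma(\tau)\le\tfrac14(4N)^{r/(2j)}\le\tfrac14(8eD/j)^{r/2}.
\end{equation}
This proves the upper bound for $\tau\le D$. It also covers the case
$j\le D\le\tau$, where $1\le\tau/D\le2s$.

If $j\ge D$, then $N\le(2ej/D)^D$. The argument of $\sinh$ in
Theorem~\ref{thm:upper} is at most $\frac{rD}{4j}\log(8ej/D)$. This quantity is
at most $r$, and $\sinh v\le Cv$ on $[0,r]$. The second upper bound follows.

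For $\tau\ge D$, the lower bound is Proposition~\ref{pr:sphere}. For
$1\le\tau\le D$, that proposition gives $\Gamma(\tau)\ge1/72$, which suffices if
$D<7$. If $D\ge7$, Theorem~\ref{thm:box} with $L=0$ gives
\[
73\,\Gamma(\tau)\ge\Gamma(\tau)+1\ge C^{-1}(D/\tau)^{r/2}.
\]
The lower bounds thus hold for all $\tau\ge1$, and $\Gamma(0)=\infty$. This
gives the last statement.
\end{proof}

\begin{example}
Let $r=2$ and $s=1$, and let $\tau$ and $D/\tau$ both tend to infinity.
Proposition~\ref{pr:sphere} and the first inequality in \eqref{eq:lowdeg}, with
$N\le(e(D+\tau)/\tau)^\tau$, give
\[
\Big(\frac14-o(1)\Big)\frac D\tau\le\Gamma(\tau)\le\Big(\frac e4+o(1)\Big)\frac D\tau .
\]
In this regime, Theorem~\ref{thm:upper} is optimal within a factor $e+o(1)$.
\end{example}

\section{Homogeneous robust constraints}\label{sc:hom}

The instances of Section~\ref{sc:lower} are affine in $x$. We now ask whether
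curvature in the robust constraint helps. Let $s\ge2$ be even. Call an instance
\emph{homogeneous} if $0\in X$ and every $q_\mu\coloneqq1-h_\mu$ is a convex
form of degree $s$. The risk constraint $\E_\mu[(x^T\xi)^s]\le1$ is of this
type.

\begin{theorem}\label{thm:hom}
{\rm(i)} For $\tau\ge\tau_0$, every homogeneous instance that satisfies
Assumption~\ref{as:main} has
\[
f_{min}-f_\tau\le C\,(1+D/\tau)^{r/(2s)}\,\Delta .
\]
{\rm(ii)} Suppose $S$ has nonempty interior. Let $\tau,L\ge0$, and let $m$ be as
in \eqref{eq:m}. There is a homogeneous instance in which $X$ is a ball, $Y$ is
a polytope and all $q_\mu$ are SOS-convex, such that for all
$\mu_1,\ldots,\mu_L\in\mc{M}$,
\[
\frac{f_{min}-\hat f_\tau(\mu_1,\ldots,\mu_L)}{\Delta}\ge
\frac1C\max\Big\{\frac{D^{r/(2s)}}{m^{r/4}},\ \Big(\frac Dm\Big)^{2/s^2}\Big\}-1 .
\]
\end{theorem}
\begin{proof}
(i) Use the notation of Section~\ref{sc:upper}, with $\nu$ optimal. Convex forms
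of even degree are nonnegative, so $h_\mu\le1$. Hence $0\le y_\mu^Tz\le1$ on
$Z$, and $z\mapsto1-2y_\mu^Tz$ belongs to $\mc{A}$. For $x\in\supp\nu$, this
gives
\[
q_\mu(x)\le\frac{1+\alpha(x)}2\le\alpha(x)\quad\text{for all }\mu\in\mc{M}.
\]
So $b=0$ and $b'=\alpha(x)^{-1/s}x$ lie in $F$. Apply \eqref{eq:cheb} with
$v=2\alpha(x)^{1/s}-1$, and use $T_r(v)\le2^{r-1}v^r$. We obtain
\[
f(x)\ge f_{min}-4^{r-1}\alpha(x)^{r/s}\Delta .
\]
Since $T_j(\alpha)\ge\alpha^j$, Lemma~\ref{lm:growth} gives
$\int\alpha^{2j}\,{\tt d}\nu\le N$. As $r/s\le2j$, it follows that
\[
\int\alpha^{r/s}\,{\tt d}\nu\le N^{r/(2js)}\le\big(e(1+D/j)\big)^{r/(2s)}.
\]
Together with $j\ge\tau/(2s)$, this proves (i).

(ii) We build one instance for each term of the maximum. In both, $n=m\kappa$
for an integer $\kappa$ chosen below. If no positive $\kappa$ meets the stated
condition, the corresponding term is at most $C$ and any instance with
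$\Delta>0$ will do.

Split $x$ into blocks $x_{(1)},\ldots,x_{(m)}\in\re^\kappa$. Fix a finite set
$\mc{N}$ of unit vectors in $\re^\kappa$ such that
$\max_{v\in\mc{N}}v^Tz\ge|z|/2$ for all $z$. For
$\mathbf{v}=(v_1,\ldots,v_m)\in\mc{N}^m$, put
\[
a_{\mathbf v}(x)=\frac1m\sum_{i=1}^m\big(v_i^Tx_{(i)}\big)^2 .
\]
Then $m\,a_{\mathbf v}(x)=|Px|^2$, where $P$ has $m$ orthonormal rows. Suppose
a random vector $\zeta$ satisfies $\E\exp(y^T\zeta)\le\exp(|y|^2)$ for all $y$.
Let $g$ be an independent standard Gaussian vector in $\re^m$. Then
\[
\E\exp\big(m\,a_{\mathbf v}(\zeta)/8\big)=\E\exp(g^TP\zeta/2)
\le\E\exp(|g|^2/4)=2^{m/2}.
\]
For every even $s'\ge2$, the inequality $a\le4s'\exp(a/(4s'))$ therefore gives
\begin{equation}\label{eq:block}
\big\|a_{\mathbf v}(\zeta)^{s'/2}\big\|_m\le\sqrt2\,(4s')^{s'/2}.
\end{equation}

\emph{The first instance.} Let $\kappa$ be the largest multiple of $3$ with
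$(m\kappa^2)^{s/2}\le D-1$. The forms $a_{\mathbf v}^{s/2}$ are powers of
positive semidefinite quadratic forms, so they are SOS-convex. They span a space
of dimension at most $(m\kappa^2)^{s/2}$. In Lemma~\ref{lm:real}, take the $u_i$
to be large multiples of a basis of this space, padded with zeros. We get a
polytope $Y$ for which the $q_\mu$ are exactly the convex combinations of the
forms $a_{\mathbf v}^{s/2}$.

Take $\varphi,\zeta$ from Lemma~\ref{lm:vector} with $k=m\kappa/3$, and put
\[
f=-\varphi,\qquad c_1=1-|x|^2/k,\qquad\chi=\zeta/(6\sqrt s).
\]
Since $\max_{\mathbf v}a_{\mathbf v}(x)\ge|x|^2/(4m)$, we have $|x|^2\le4m$ on
$F$. Also $\Delta>0$, because $0$ is interior to $F$. By \eqref{eq:block},
$\|q_\mu(\chi)\|_m\le\sqrt2\cdot9^{-s/2}<1/6$. Moreover
$0\le1-c_1(\chi)\le1/12$, so \eqref{eq:small} holds. By Lemmas~\ref{lm:hide}
and \ref{lm:vector}(iii), we may apply \eqref{eq:ratio} with
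\[
B=(4m)^{r/2},\qquad B'=\frac1{200}\Big(\frac{m\kappa}{108s}\Big)^{r/2}.
\]
Here $B'/B\ge\kappa^{r/2}/C$ and $\kappa\ge D^{1/s}/(C\sqrt m)$. This gives the
first term.

\emph{The second instance.} Let $\kappa$ be the largest integer with
$m\kappa^s\le D-1$. The SOS-convex forms
\[
q_{\mathbf v}(x)=\frac1m\sum_{i=1}^m\big(v_i^Tx_{(i)}\big)^s,\qquad\mathbf v\in\mc{N}^m,
\]
span a space of dimension at most $m\kappa^s$. As before, let the $q_\mu$ be
their convex combinations. Take $f=-|x|^2$ and $c_1=1-|x|^2/(6n)$. On $F$ we
have $\frac1m\sum_i|x_{(i)}|^s\le2^s$, hence $|x|^2\le4m$. Again $\Delta>0$.

Let $\zeta$ be uniform on $\{\pm1\}^n$, and put $\chi=\zeta/\lambda$ with
$\lambda^s=72\kappa^{s/2-1}$. Then $0\le1-c_1(\chi)\le1/6$. Since
$|\zeta_{(i)}|^2=\kappa$, we have
$q_{\mathbf v}(\zeta)\le\kappa^{s/2-1}a_{\mathbf v}(\zeta)$. So
\eqref{eq:block} with $s'=2$ gives $\|q_\mu(\chi)\|_m\le8\sqrt2/72<1/6$. By
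Lemma~\ref{lm:hide}, we may apply \eqref{eq:ratio} with $B=4m$ and
$B'=m\kappa/\lambda^2$. Here $B'/B\ge\kappa^{2/s}/C$ and
$\kappa\ge(D/m)^{1/s}/C$. This gives the second term.
\end{proof}

For $s=2$, $L=0$ and $\tau_0\le\tau\le D$, the two parts show that one plus the
worst-case gap is $\Theta((D/\tau)^{r/4})$. For every even $s$, they give the
exact exponent $r/(2s)$ of $D$ at fixed $\tau\ge\tau_0$. The second term in (ii)
shows that a bounded gap always requires $\tau+\log(L+1)=\Omega(D)$.

\section{Conclusions and discussions}\label{sc:con}

For SOS-convex problems, the relaxation of \cite{NZ} needs only constant
multipliers on the robust constraint. With a nonconvex objective, and under
Assumption~\ref{as:main}, multipliers of degree linear in the number of moments
are necessary for a fixed relative accuracy in the worst case. They are also
sufficient as $t\to\infty$, for any number of decision variables. Products of a
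comparable number of constraints, together with subexponentially many exactly
imposed distributions, do not lower this requirement.

The upper bounds concern the strength of \eqref{eq:rel} in the limit
$t\to\infty$. They do not bound the order $t$ or the cost of solving the
relaxation. The lower bounds hold for every $t$, but only for relaxations in the
variables $x$. They do not cover reformulations that introduce dual variables
for $Y$ and take moments of those variables too.

Two quantitative questions remain open. We do not know whether the factor
$\log^2(2\tau/D)$ in Theorem~\ref{thm:main} can be removed. For homogeneous
constraints of degree $s\ge4$, we have not determined the joint dependence on
$\tau$ and $D$ between the regimes of fixed $\tau$ and $\tau=\Theta(D)$.

\end{document}
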